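\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^d}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\D}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}

\title{Training with the $L^p$ Loss Controls the Mean-Squared Error\\
Exactly When $p\leq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
The Frequency Principle (F-Principle) for a Deep Neural Network (DNN) trained with the $L^p$ loss, $p\geq2$, is measured by the mean-squared error (MSE), which need not decrease during such training. We determine how far it can rise. For $p\leq3$, it stays below a constant multiple of its initial value. For $p>3$, a bounded initial error with MSE $\eps$ can grow to an MSE of order $\eps^{2/(p-1)}$, and no further. We prove this for finite networks with analytic activations and bounded parameters, and for infinitely wide ReLU networks on the sphere in the kernel regime, at any depth and in any dimension. The second case is the main one. It rests on an $L^q$ estimate for a nonlinear gradient flow below its energy exponent, uniform in time and valid down to $q=\max\{2,p-1\}$. As a consequence, we obtain an all-time F-Principle inequality that holds if and only if $p\leq3$.
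\end{abstract}

\section{Introduction}

DNNs trained by gradient methods usually fit the slowly varying part of a target before its oscillating part. This is known as the \emph{Frequency Principle}, or spectral bias \cite{xu,rahaman}. For quadratic losses there is a detailed theory. In the regime of the neural tangent kernel (NTK) \cite{jacot}, the error solves a linear equation, and the spectrum of the kernel gives the rate at which each frequency is learned \cite{basri19,cao,bietti}. Non-uniform data are studied in \cite{basri20}, and estimates that are uniform in time for a fixed finite linear class are given in \cite{wanggu}. For other losses the equation is nonlinear even in the kernel regime, and a spectral decomposition no longer solves it.

Luo, Ma, Xu and Zhang \cite{luo} established an F-Principle for a class of losses that includes the $L^p$ loss, $2\leq p<\infty$. They train with one loss and observe another, namely the MSE, which splits into frequencies by the Plancherel theorem. They point out that the MSE can then fail to be monotone. Their proof for the intermediate stage has two cases, according to whether the MSE more than doubles, and their Corollary~2 assumes that it never exceeds its starting value. This suggests a question that we have not seen asked: \emph{how large can the MSE become while the $L^p$ loss is being minimized?}

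In this work we answer the question up to constant factors. The behavior changes at $p=3$, between the two losses $p=2$ and $p=4$ used in the experiments of \cite{luo}. The reason is that the network responds to the $L^{p-1}$ norm of the initial error, and the MSE controls this norm exactly when $p-1\leq2$. At finite width, this follows from an equivalence of norms. At infinite width there is no such equivalence, the network resolves ever finer scales, and the decay of the loss only gives an $L^p$ bound. Our key contribution is the estimate in this case.

The exponent $p-1$ is familiar from static problems: best $L^p$ approximation operators extend to $L^{p-1}$ \cite{landers,cuenya}. For linear least squares, $L^q$ bounds for kernel projectors are proved in \cite{hnsw}. For nonlinear elliptic equations, estimates below the energy exponent go back to \cite{iwaniec}, and weights built from the data are used to obtain them in \cite{bds}. Monotonicity alone does not give the full range; for the $p$-Laplacian, the regularity conjectured for exponents above $p-1$ is false \cite{colombo}. We also borrow the idea of a critical radius from \cite{shen}, and the contraction and smoothing arguments for convex gradient flows from \cite{brezis}. The new ingredient is a family of spatial weights indexed by the time lag, which makes it possible to localize these arguments.

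\section{Preliminaries}

We describe the two models and collect the regularity results used in the proofs. We write $\norm{\cdot}_q$ for the $L^q$ norm with respect to Lebesgue or surface measure. The positive constants $c,C$ may change from line to line, and $\asymp$ means comparable up to such constants.

\subsection{Deep Neural Networks}

\emph{Finite width.} As in \cite{luo}, let $h^{(H)}(x,\theta)$, $x\in\R^d$, be a fully connected network with $H-1$ hidden layers and an affine output layer. The vector $\theta\in\R^N$ contains all weights and biases, including the output bias. Fix a smooth compactly supported function $\chi$ with $0\leq\chi\leq1$ and $\chi=1$ on an open set $\Omega$. The hypothesis and the target are $h=\chi h^{(H)}$ and $f=\chi f_{\mathrm{target}}$.

\emph{Infinite width.} The inputs lie on the unit sphere $\Sp\subset\R^{d+1}$, $d\geq1$, and there is no cutoff. A ReLU network of depth $H\geq2$ with bias variance $\nu>0$ has the NTK $K(x,y)=\Theta_H(x\cdot y)$ \cite{jacot}. Here $\Theta_1(z)=\Sigma_1(z)=z+\nu$, $c_l=\Sigma_l/\Sigma_l(1)$, and
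\begin{gather*}
\Sigma_{l+1}=\Sigma_l(1)\,k_1(c_l)+\nu,\qquad
\Theta_{l+1}=\Sigma_{l+1}+k_0(c_l)\,\Theta_l,\\
k_0(\cos\varphi)=1-\frac{\varphi}{\pi},\qquad
k_1(\cos\varphi)=\frac{\sin\varphi+(\pi-\varphi)\cos\varphi}{\pi},
\qquad 0\leq\varphi\leq\pi.
\end{gather*}
We also write $K$ for the integral operator with this kernel.

\subsection{Loss Function and Training Dynamics}

Let $2\leq p<\infty$ and $\ell(z)=\abs{z}^p$, and let $\D\mu=\rho\diff x$ be the population measure. For a target $f\in L^p$, put
\[
g(t)=h(t)-f,\qquad g_0=g(0),\qquad u(t)=h(t)-h(0)=g(t)-g_0.
\]
The training loss and the MSE are
\[
\tilde L_\rho(t)=\int\abs{g(t)}^p\diff\mu,\qquad
L(t)=\int\abs{g(t)}^2\diff x.
\]
At finite width the dynamics is
\begin{equation}\label{eq:finite}
\frac{\D\theta}{\D t}=-\nabla_\theta\tilde L_\rho,\qquad\theta(0)=\theta_0.
\end{equation}
At infinite width it is the kernel gradient flow
\begin{equation}\label{eq:infinite}
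\frac{\D u}{\D t}=-K\big(\rho\,\ell'(g_0+u)\big),\qquad u(0)=0,
\end{equation}
where $g_0\in L^p(\Sp)$ is arbitrary.

\subsection{Assumptions}

\begin{assump}[finite width]\label{as:finite}
The activation functions are $C^2$, the density $\rho$ is bounded, and $\mu(\Omega)>0$.
\end{assump}

\begin{assump}[analyticity]\label{as:analytic}
The activation functions are real analytic on $\R$, as are $\tanh$, the sigmoid and GELU.
\end{assump}

\begin{assump}[infinite width]\label{as:infinite}
The density is measurable and $0<\rho_-\leq\rho\leq\rho_+<\infty$ on $\Sp$.
\end{assump}

Under Assumption~\ref{as:finite}, the right-hand side of \eqref{eq:finite} is locally Lipschitz. The solution is global because $\abs{\theta(t)-\theta_0}^2\leq t\tilde L_\rho(0)$.

\subsection{Regularity}

Throughout, $s=(d+1)/2$. We use the standard pseudodifferential calculus, as in \cite[Chapter~7]{taylor}. We also use Seeley's theorem \cite{seeley}: a real power of a positive invertible elliptic classical operator of positive order on a closed manifold is an elliptic classical operator of the corresponding order.

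\begin{lem}\label{lem:kernel}
The operator $K$ is positive and injective, and $\Lambda=K^{-1/2}$ is an elliptic classical pseudodifferential operator of order $s$.
\end{lem}

\begin{proof}
The Taylor coefficients of $k_0$ and $k_1$ are nonnegative, $k_0(0)=1/2$, and $k_0$ is not a polynomial. Since $\nu>0$, all Taylor coefficients of $k_0(c_1(z))$ are positive, and hence so are those of $\Theta_H$. Thus $\langle Kv,v\rangle\geq0$, with equality only if all moments of $v$ vanish, that is, only if $v=0$.

For $z\in[-1,1)$ we have $\abs{c_l(z)}<1$, so $K$ is smooth off the diagonal. Since $1-k_1(\cos\varphi)=\varphi^2/2+O(\varphi^3)$, induction shows that $1-c_l(\cos\varphi)$ is, for small $\varphi\geq0$, a convergent power series with a zero of order exactly two. Hence $\varphi_l=\arccos c_l(\cos\varphi)$ is a convergent power series with $\varphi_l'(0)>0$. The functions $F_l(\varphi)=\Theta_l(\cos\varphi)$ satisfy $F_1'(0)=0$ and
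\[
F_{l+1}'(0)=F_l'(0)-F_l(0)\varphi_l'(0)/\pi<0.
\]
So near the diagonal $K=K_0+\abs{x-y}K_1$, with $K_0,K_1$ smooth and $K_1<0$. Away from the origin, the Fourier transform of $-\abs{x}$ on $\R^d$ is a positive multiple of $\abs{\xi}^{-d-1}$. Therefore $K$ is classical and elliptic of order $-2s$. Apply Seeley's theorem to $K^{-1}$.
\end{proof}

Let $\HH=H^s(\Sp)$ with the inner product $\langle v,v'\rangle_\HH=\int\Lambda v\,\Lambda v'\diff x$. It embeds in the H\"older space $C^{1/2}$. Equation \eqref{eq:infinite} says that
\begin{equation}\label{eq:weak}
\langle\dot u(t),v\rangle_\HH=-\int\ell'(g(t))\,v\diff\mu,\qquad v\in\HH.
\end{equation}
This is the gradient flow in $\HH$ of a nonnegative convex functional with locally Lipschitz gradient. It has a unique solution $u\in C^1([0,\infty);\HH)$, and $\norm{\dot u}_\HH$ is nonincreasing. In particular,
\begin{equation}\label{eq:speed}
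\norm{u(t)}_\infty\leq Ct\norm{\dot u(0)}_\HH\leq Ct\norm{g_0}_{p-1}^{p-1}.
\end{equation}

Let $B(x,r)=\{y\in\Sp:\abs{x-y}<r\}$, let $\M$ be the Hardy--Littlewood maximal operator on $\Sp$, and put
\[
S_rv(x)=\Big(r^{-d}\int_{B(x,4r)}\abs{\Lambda v}^2\Big)^{1/2}.
\]

\begin{lem}\label{lem:local}
Let $x\in\Sp$, $0<r\leq1/20$ and $v\in\HH$.

\noindent(a). We have $\sup_{B(x,r)}\abs{v}\leq Cr^sS_rv(x)+C\M v(x)$.

\noindent(b). Let $0\leq\beta<s$. Let $\omega$ be smooth, with $0\leq\omega(y)\leq(1+\abs{x-y}/r)^\beta$ on $\Sp$ and $\abs{\nabla^j\omega}\leq C_jr^{-j}$ on $B(x,10r)$ for all $j$. Then for every $\kappa>0$,
\[
\Big(r^{-d}\int_{B(x,r)}\abs{[\Lambda,\omega]v}^2\Big)^{1/2}
\leq\kappa S_rv(x)+C_\kappa r^{-s}\M v(x),
\]
where $C_\kappa$ depends only on $\kappa$, $K$, $\beta$ and the $C_j$.
\end{lem}

\begin{proof}
Use the coordinates $z\in x^\perp\cong\R^d$, $\abs{z}<10$, given by
\[
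y=(1-r^2\abs{z}^2/2)\,x+(1-r^2\abs{z}^2/4)^{1/2}\,rz,
\]
so that $\abs{y-x}=r\abs{z}$. Fix cutoffs $\zeta_j(z)$ equal to $1$ on $\abs{z}\leq j$ and supported in $\abs{z}<j+1/2$.

In these coordinates the operators $r^s\zeta_8\Lambda\zeta_8$ form a bounded family of order $s$, uniformly elliptic on $\abs{z}\leq8$. Indeed, rescaling turns a symbol $\sigma$ into $r^s\sigma(rz,\xi/r)$. This satisfies uniform symbol and ellipticity bounds for $\abs{\xi}\geq C$, and the part $\abs{\xi}\leq C$ has a uniformly smooth kernel. The interior elliptic estimate gives, with norms taken in $z$,
\[
\norm{\zeta_2v}_{H^s}\leq C\norm{\zeta_3r^s\Lambda(\zeta_5v)}_{L^2}+C\norm{\zeta_5v}_{L^1}.
\]
Off the diagonal, the kernel of $\Lambda$ is $O(\abs{y-y'}^{-d-s})$. Summing over dyadic shells gives $\abs{r^s\Lambda((1-\zeta_5)v)}\leq C\M v(x)$ on the support of $\zeta_3$. Hence
\begin{equation}\label{eq:elliptic}
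\norm{\zeta_2v}_{H^s}\leq Cr^sS_rv(x)+C\M v(x).
\end{equation}
Since $s>d/2$, this proves (a).

The rescaled commutator has order $s-1$, with uniform bounds. So the $L^2$ norm of $r^s[\Lambda,\omega](\zeta_2v)$ on $\abs{z}<1$ is at most
\[
C\norm{\zeta_2v}_{H^{s-1}}\leq\kappa\norm{\zeta_2v}_{H^s}+C_\kappa\norm{\zeta_2v}_{L^1}.
\]
Since $\beta<s$, on $B(x,r)$ we also have
\[
\abs{[\Lambda,\omega]((1-\zeta_2)v)}
\leq C\int_{\abs{x-y}\geq2r}\frac{(\abs{x-y}/r)^\beta}{\abs{x-y}^{d+s}}\abs{v(y)}\diff y
\leq Cr^{-s}\M v(x).
\]
Now (b) follows from \eqref{eq:elliptic} after decreasing $\kappa$.
\end{proof}

The next lemma concerns finite networks. Uniform inequalities of this kind for analytic families are known \cite{fn}; we include a short proof.

\begin{lem}\label{lem:analytic}
Under Assumptions \ref{as:finite} and \ref{as:analytic}, for every $R>0$ there is a constant $C$ such that
\[
\norm{h(\cdot,\theta)-h(\cdot,\theta')}_\infty
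\leq C\norm{h(\cdot,\theta)-h(\cdot,\theta')}_{L^2(\mu)},
\qquad\abs{\theta},\abs{\theta'}\leq R.
\]
\end{lem}

\begin{proof}
Write $\omega=(\theta,\theta')$, $\Phi(\omega,x)=h^{(H)}(x,\theta)-h^{(H)}(x,\theta')$ and $I(\omega)=\int\Phi^2\chi^2\diff\mu$. Both $\Phi$ and $I$ are analytic. Let $B$ be a closed ball containing the support of $\chi$. If the claim fails, the bounded semianalytic set
\[
\{(\omega,x,\eps):\abs{\theta},\abs{\theta'}\leq R,\ x\in B,\ 0<\eps\leq1,\ I(\omega)<\eps\,\Phi(\omega,x)^2\}
\]
has a limit point with $\eps=0$. By the curve selection lemma \cite{loj}, there is an analytic arc $(\omega(z),x(z),\eps(z))$ that starts at this point and lies in the set for small $z>0$.

The function $\Phi(\omega(z),\cdot)$ is not identically zero. So it equals $z^n(\Phi_n+O(z))$ uniformly on $B$, for some $n$ and some nonzero analytic function $\Phi_n$. The zero set of $\Phi_n$ is Lebesgue null, hence $I(\omega(z))\geq cz^{2n}$ for small $z>0$. But $\eps(z)\Phi(\omega(z),x(z))^2=o(z^{2n})$, a contradiction.
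\end{proof}

Finally, put $V(z)=\abs{z}^{(p-2)/2}z$. We use the standard inequalities
\begin{equation}\label{eq:bregman}
\ell(z')-\ell(z)-\ell'(z)(z'-z)\asymp\abs{V(z')-V(z)}^2
\asymp(\abs{z}+\abs{z'})^{p-2}\abs{z'-z}^2\geq\abs{z'-z}^p,
\end{equation}
whose constants depend only on $p$.

\section{Main Results}

We first define the quantities to be estimated, then state the theorems and discuss them.

\subsection{Characterization of Overshoot and of the F-Principle}

The \emph{overshoot} of the MSE is
\[
O_p(\eps)=\sup\{L(t):\ t\geq0,\ L(0)\leq\eps,\ \norm{g_0}_\infty\leq1\},
\]
where the supremum is over times and targets. At finite width we fix $\theta_0$ and $R>\abs{\theta_0}$, and count only the times at which $\abs{\theta(t)}\leq R$. This corresponds to the bounded trajectory assumption of \cite{luo}.

On the sphere, we split $L=L^-_\eta+L^+_\eta$, where $L^-_\eta$ is the contribution of the spherical harmonics of degree at most $\eta$. The F-Principle suggests that, once the degrees up to $\eta$ have had time to be learned, the MSE should be at most of the order of $L^+_\eta(0)$. We express this by the inequality
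\begin{equation}\label{eq:FP}
L(t)\leq C\,L^+_\eta(0)+C\Big(\frac{\eta^{d+1}L^-_\eta(0)}{t}\Big)^{2/p},
\qquad t>0,\ \eta\geq1.
\end{equation}

\subsection{Main Theorems}

\noindent\underline{\bf Finite Width}

\begin{thm}[stability at finite width]\label{thm:finite}
Let Assumptions \ref{as:finite} and \ref{as:analytic} hold, and let $p\geq2$ and $R>0$. There is a constant $C$, independent of the target, such that every solution of \eqref{eq:finite} satisfies
\[
\norm{u(t)}_\infty\leq C\norm{g_0}_{p-1}
\qquad\text{whenever }\abs{\theta_0},\abs{\theta(t)}\leq R.
\]
In particular, if $p\leq3$, then $L(t)\leq CL(0)$ at all such times.
\end{thm}

\noindent\underline{\bf Infinite Width}
\vspace{2mm}

The next theorem is our main result. It requires no smoothness of the target or of the density.

\begin{thm}[stability at infinite width]\label{thm:infinite}
Let Assumption \ref{as:infinite} hold, and let $p\geq2$ and $\max\{2,p-1\}\leq q\leq p$. There is a constant $C$, depending only on $K$, $p$, $q$ and $\rho_\pm$, such that every solution of \eqref{eq:infinite} satisfies
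\[
\sup_{t\geq0}\norm{g(t)}_q\leq C\norm{g_0}_q.
\]
In particular, if $p\leq3$, then $L(t)\leq CL(t')$ for all $t\geq t'\geq0$.
\end{thm}

\noindent\underline{\bf The Threshold}

\begin{thm}[overshoot for $p>3$]\label{thm:lower}
Let $p>3$. Consider either \eqref{eq:finite} under Assumption~\ref{as:finite}, with any $\theta_0$, or \eqref{eq:infinite} under Assumption~\ref{as:infinite}. For every small $\eps>0$ there are a target, with $g_0$ smooth and $0\leq g_0\leq1$, and a time $T$ such that
\[
L(0)=\eps,\qquad L(T)\geq c\,\eps^{2/(p-1)}.
\]
At finite width, $\abs{\theta(t)-\theta_0}\leq C\eps^{1/(p-1)}$ for $t\leq T$. The constants are independent of $\eps$.
\end{thm}

If $\norm{g_0}_\infty\leq1$ and $p>3$, then $\norm{g_0}_{p-1}^{p-1}\leq L(0)$. The three theorems therefore determine the overshoot.

\begin{cor}\label{cor:overshoot}
In the setting of Theorem \ref{thm:finite} or of Theorem \ref{thm:infinite},
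\[
O_p(\eps)\asymp\eps^{\min\{1,\,2/(p-1)\}}\qquad\text{as }\eps\to0.
\]
\end{cor}

\begin{thm}[F-Principle for the $L^p$ loss]\label{thm:FP}
Let Assumption \ref{as:infinite} hold and let $p\geq2$. There is a constant $C$ such that \eqref{eq:FP} holds for all solutions of \eqref{eq:infinite} if and only if $p\leq3$.
\end{thm}

\subsection{Discussion and Illustration}

\textbf{A model with one parameter.} Train only the output bias, with uniform data on a domain of unit volume, and let $g_0$ be the indicator of a set of measure $\eps$. The bias moves by the amount $a$ that solves $\eps(1-a)^{p-1}=(1-\eps)a^{p-1}$, so $a\approx\eps^{1/(p-1)}$. For $p=4$ and $\eps=10^{-9}$, the MSE rises to about $10^{-6}$. A narrow error has produced a much larger error at frequency zero. Theorem~\ref{thm:lower} shows that training the other parameters does not prevent this. Corollary~\ref{cor:overshoot} shows that nothing worse can happen, even when the network has infinitely many scales available.

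\textbf{The difficulty at infinite width.} To go below the exponent $p$, we multiply the energy by a weight that is small near the large values of $g_0$. The weight does not commute with $\Lambda$, and the resulting error involves $\dot u$. Changes that are fast in time can extend far in space, so a single weight does not suffice for our argument. We measure an increment over a time lag $\delta$ with a weight $w_\delta$ that becomes flatter as $\delta\to0$. Shortening the lag by a factor $n$ then costs $n^{\vartheta}$ in the weight, with $\vartheta<1$, while convexity gains almost $n^{-1}$.

\textbf{Scope.} The constant in Theorem~\ref{thm:finite} depends on the architecture and is not explicit. Theorems \ref{thm:infinite} and \ref{thm:FP} concern the limiting flow \eqref{eq:infinite}; we do not prove all-time bounds for ReLU networks of finite width. The proofs of these two theorems use only Lemma~\ref{lem:kernel} about the kernel, so they apply to every real symmetric kernel with the properties listed there.

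\section{Proof of Theorems}

\subsection{Stability: Finite Width (Theorem \ref{thm:finite})}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:finite}}]
Since $\tilde L_\rho(t)\leq\tilde L_\rho(0)$, inequality \eqref{eq:bregman} gives
\[
c\int\abs{u(t)}^p\diff\mu\leq-\int\ell'(g_0)u(t)\diff\mu
\leq C\norm{g_0}_{p-1}^{p-1}\norm{u(t)}_\infty.
\]
By Lemma~\ref{lem:analytic} and H\"older's inequality, the left-hand side is at least $c\norm{u(t)}_\infty^p$. This proves the first claim. All functions are supported in a fixed compact set, so $\norm{g_0}_{p-1}\leq C\norm{g_0}_2$ for $p\leq3$, and the second claim follows.
\end{proof}

\subsection{Stability: Infinite Width (Theorem \ref{thm:infinite})}

The case $q=p$ follows from the decay of the loss. So let $p>2$ and $\max\{2,p-1\}\leq q<p$. In this subsection, constants depend only on $K,p,q,\rho_\pm$ and on the indicated subscripts.

It suffices to prove $\norm{u(T)}_q\leq C\norm{g_0}_q$ at each time $T>0$ at which $\norm{u}_q$ attains its maximum over $[0,T]$. The function $T^{1/(p-2)}g(Tt)$ is again the error of a solution, and the claim is homogeneous. So we may assume that $T=1$ and
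\begin{equation}\label{eq:max}
\norm{u(t)}_q\leq\norm{u(1)}_q,\qquad0\leq t\leq1.
\end{equation}
If $\norm{g_0}_q\leq1$, the claim follows from \eqref{eq:speed}. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
\norm{u(1)}_q^q\leq CE,\qquad\text{where }F=\abs{g_0}+1,\quad E=\norm{F}_q^q.
\end{equation}

\medskip\noindent\textbf{Construction of the weights.}
Define a length $\lambda(x)$ and an amplitude $A(x)$ by
\begin{equation}\label{eq:radius}
A=\lambda^{-2s/(p-2)},\qquad\int_{B(x,\lambda)}F^{p-1}=\lambda^dA^{p-1}.
\end{equation}
In the second equation, the left-hand side is continuous and nondecreasing in $\lambda$, and the right-hand side is a negative power of $\lambda$. So there is a unique solution $\lambda(x)>0$. It is $1$-Lipschitz, since $B(y,\lambda(x)+\abs{x-y})\supset B(x,\lambda(x))$. As $F\geq1$, we have $\lambda\leq C_0$ for a constant $C_0\geq1$.

Choose points $x_1,x_2,\dots$ successively, with $x_i$ minimizing $\lambda$ among the points $x$ for which $B(x,\lambda(x))$ is disjoint from the balls already chosen. The process stops after finitely many steps. Write $\lambda_i=\lambda(x_i)$ and $A_i=A(x_i)$. By construction,
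\begin{equation}\label{eq:cover}
\text{for every $x$ there is an $i$ with $\lambda_i\leq\lambda(x)$ and $\abs{x-x_i}\leq2\lambda(x)$.}
\end{equation}
Since $q\geq p-1$, H\"older's inequality and the disjointness of the balls give
\begin{equation}\label{eq:sum}
\sum_i\lambda_i^dA_i^q\leq C\sum_i\int_{B(x_i,\lambda_i)}F^q\leq CE.
\end{equation}

Set
\[
\gamma=d+\tfrac12,\qquad\beta=\gamma\,\frac{p-q}{q},\qquad
\vartheta=\beta\,\frac{2p-2}{2d+p}.
\]
Since $(p-q)/q\leq\min\{1/2,\,1/(p-1)\}$, we have
\begin{equation}\label{eq:exponents}
\beta\leq\frac\gamma2<s,\qquad\vartheta\leq\frac{2d+1}{2d+p}<1.
\end{equation}
For $0<\delta\leq1$ define $m_\delta=\delta^{-(2p-2)/(2d+p)}\geq1$ and
\begin{gather*}
R_{\delta,i}(x)=(m_\delta^2\lambda_i^2+\abs{x-x_i}^2)^{1/2},\qquad
R_\delta=\min_iR_{\delta,i},\\
a_\delta^q=\sum_iA_i^q\Big(\frac{m_\delta\lambda_i}{R_{\delta,i}}\Big)^{\gamma},\qquad
w_\delta=a_\delta^{q-p}.
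\end{gather*}
We use the quadratic forms
\[
Q_\delta(v,v')=\int w_\delta\,\Lambda v\,\Lambda v',\qquad
Q_\delta(v)=Q_\delta(v,v),\qquad
P_\delta(v)=m_\delta^{-1-2d/q}E^{1-2/q}\norm{v}_q^2.
\]

\begin{lem}\label{lem:weights}
For $0<\tau\leq\delta\leq1$, $v,v'\in\HH$ and $\kappa>0$,
\begin{gather}
w_\tau\leq w_\delta\leq(\delta/\tau)^\vartheta w_\tau,\label{eq:W1}\\
\norm{v}_q\leq C(m_\delta^dE)^{1/q-1/p}\Big(\int w_\delta\abs{v}^p\Big)^{1/p},\label{eq:W2}\\
\abs{\langle v',w_\delta v\rangle_\HH-Q_\delta(v',v)}
\leq\kappa\big(Q_\delta(v')+Q_\delta(v)\big)+C_\kappa P_\delta(v),\label{eq:W3}\\
\int w_\delta F^{p-1}\abs{v}\leq CE^{1/2}Q_\delta(v)^{1/2}+CE^{1-1/q}\norm{v}_q.\label{eq:W4}
\end{gather}
\end{lem}

\begin{proof}
Term by term, $a_\delta^q\leq a_\tau^q\leq(m_\tau/m_\delta)^\gamma a_\delta^q$, which gives \eqref{eq:W1}. Since $\gamma>d$, \eqref{eq:sum} implies
\begin{equation}\label{eq:aq}
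\int a_\delta^q\leq Cm_\delta^dE.
\end{equation}
H\"older's inequality then gives \eqref{eq:W2}.

We record some pointwise properties, dropping the index $\delta$. The function $R$ is $1$-Lipschitz, and $\lambda\leq\sqrt2R$ because $\lambda$ is $1$-Lipschitz. Comparing and differentiating the terms of $a^q$ gives
\begin{equation}\label{eq:smooth}
w(y)\leq w(x)\Big(1+\frac{\abs{x-y}}{R(x)}\Big)^\beta,\qquad
\abs{\nabla^jw}\leq C_jw\,(R^{-1}+R^{-j}),\quad j\geq1.
\end{equation}
In particular, $w\asymp w(x)$ on $B(x,R(x)/2)$. Next, keep only the term of $a^q$ for which $R_{\delta,i}(x)=R(x)$. Since $\gamma/q\leq2s/(p-2)$, we get
\begin{equation}\label{eq:aR}
a^{p-2}\geq(m/R)^{2s},\qquad\text{that is,}\qquad wR^{-2s}\leq m^{-2s}a^{q-2}.
\end{equation}
For $\delta=1$, \eqref{eq:cover} gives $R_1\leq3\lambda$. Hence $A\leq Ca_1\leq Ca_\delta$, and so
\begin{equation}\label{eq:wA}
w\leq CA^{q-p},\qquad\int A^q\leq CE.
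\end{equation}
Finally, if $r:\Sp\to(0,1/20]$ is $\frac1{20}$-Lipschitz and $\psi\geq0$, then Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int r(x)^{-d}\int_{B(x,jr(x))}\psi(y)\diff y\diff x\asymp\int\psi,\qquad j\in\{1,4\}.
\end{equation}

\emph{Proof of \eqref{eq:W3}.} The difference on the left is $\int\Lambda v'\,[\Lambda,w]v$. By the Cauchy--Schwarz and Young inequalities, it suffices to show, for every $\kappa>0$, that
\begin{equation}\label{eq:comm}
\int w^{-1}\abs{[\Lambda,w]v}^2\leq C\kappa^2Q(v)+C_\kappa P(v),
\end{equation}
with $C$ independent of $\kappa$. We may assume $\kappa\leq1$.

Suppose first that $\min R\geq1/\kappa$. By \eqref{eq:smooth}, $w$ is comparable to one of its values $\bar w$, and $w-\bar w$ is $O(\kappa\bar w)$ in every $C^j$ norm. So $\norm{[\Lambda,w]v}_2\leq C\kappa\bar w\norm{\Lambda v}_2$, and \eqref{eq:comm} follows.

Otherwise $R\leq1/\kappa+2$, and $r=\min\{R,1\}/20$ satisfies $r\geq c_\kappa R$. Apply Lemma~\ref{lem:local}(b) at $x$ with radius $r(x)$ and $\omega=w/w(x)$. Square, multiply by $w(x)$, and integrate using \eqref{eq:fubini}. This yields
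\[
\int w^{-1}\abs{[\Lambda,w]v}^2\leq C\kappa^2Q(v)+C_\kappa\int wR^{-2s}(\M v)^2.
\]
Since $q\geq2$, \eqref{eq:aR}, \eqref{eq:aq} and the maximal theorem bound the last integral by $Cm^{-2s}(m^dE)^{1-2/q}\norm{v}_q^2=CP(v)$.

\emph{Proof of \eqref{eq:W4}.} Take $r=\lambda/(20C_0)$, so that $4r\leq R/2$. By \eqref{eq:fubini}, \eqref{eq:radius} and Lemma~\ref{lem:local}(a),
\begin{align*}
\int wF^{p-1}\abs{v}
&\leq C\int wA^{p-1}\big(\lambda^sS_{r(x)}v(x)+\M v(x)\big)\diff x\\
&\leq C\Big(\int wA^{2p-2}\lambda^{2s}\Big)^{1/2}Q(v)^{1/2}+C\int wA^{p-1}\M v.
\end{align*}
Now use $\lambda^{2s}=A^{2-p}$, \eqref{eq:wA}, H\"older's inequality and the maximal theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:infinite}}]
By \eqref{eq:exponents} we can fix $\alpha$ with $\vartheta<\alpha<1$. Put
\[
e_\delta(t)=\int w_\delta\abs{g(t)}^p\diff\mu,\qquad
D_\delta(t,t')=\int w_\delta\abs{V(g(t))-V(g(t'))}^2\diff\mu.
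\]
Note that $D_\delta^{1/2}$ satisfies the triangle inequality.

For $0<t\leq1$, call a lag $\tau$ \emph{admissible at $t$} if $0<\tau\leq t/2$ or $\tau=t$. Write $\Delta_\tau u(t)=u(t)-u(t-\tau)$. Let $X,Y,Z$ be the least constants such that, for all $t\in(0,1]$ and all admissible $\tau$,
\begin{equation}\label{eq:XYZ}
\begin{aligned}
Q_\tau(\Delta_\tau u(t))&\leq X\tau(\tau/t)^\alpha,\\
D_\tau(t,t-\tau)&\leq Y(\tau/t)^\alpha,\\
P_\tau(\Delta_\tau u(t))&\leq Z\tau(\tau/t)^\alpha.
\end{aligned}
\end{equation}
These constants are finite. Indeed, $u$ is Lipschitz in $\HH$ and $w_\tau\leq w_1$ is bounded, so each left-hand side is $O(\tau^2)$, while $\tau\leq(\tau/t)^\alpha$.

We will often replace the index $\tau$ of $Q$, $D$ or $P$ in \eqref{eq:XYZ} by another index $\delta$. If $\delta\leq\tau$, this costs nothing. If $\delta>\tau$, it costs a factor $(\delta/\tau)^\vartheta$ for $Q$ and $D$, by \eqref{eq:W1}, and a fixed power of $\delta/\tau$ for $P$. Our aim is to show that $X+Y\leq CE$.

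\medskip\noindent\emph{Step 1: the lower-order terms.}
By \eqref{eq:bregman}, \eqref{eq:W2} and $\rho\geq\rho_-$, for admissible $\tau$,
\begin{equation}\label{eq:Lq}
\norm{\Delta_\tau u(t)}_q\leq C(m_\tau^dE)^{1/q-1/p}\,Y^{1/p}(\tau/t)^{\alpha/p}.
\end{equation}
Hence $P_\tau(\Delta_\tau u(t))\leq Cm_\tau^{-1-2d/p}E^{1-2/p}Y^{2/p}(\tau/t)^{2\alpha/p}$. The choice of $m_\tau$ gives
\[
m_\tau^{-1-2d/p}=\tau\cdot\tau^{1-2/p}\leq\tau(\tau/t)^{\alpha(1-2/p)}.
\]
Therefore
\begin{equation}\label{eq:Z}
Z\leq CE^{1-2/p}Y^{2/p}.
\end{equation}

Next let $0<t\leq\delta\leq1$. By convexity, $e_\delta(0)-e_\delta(t)\leq C\int w_\delta F^{p-1}\abs{u(t)}$. Also $Q_\delta(u(t))\leq(\delta/t)^\vartheta Xt\leq X$. Using \eqref{eq:W4}, \eqref{eq:max}, and \eqref{eq:Lq} with $\tau=t=1$, we obtain
\begin{equation}\label{eq:G}
e_\delta(0)-e_\delta(t)\leq CG,\qquad G:=E^{1/2}X^{1/2}+E^{1-1/p}Y^{1/p}.
\end{equation}

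\medskip\noindent\emph{Step 2: a weighted variational inequality.}
Let $\tau$ be admissible at $t$, and let $t'\in[0,1]$ and $\delta\in(0,1]$. We claim that
\begin{multline}\label{eq:EVI}
e_\delta(t)-e_\delta(t')+cD_\delta(t,t')
+\frac1\tau\big\langle\Delta_\tau u(t),\,w_\delta(u(t)-u(t'))\big\rangle_\HH\\
\leq C\max\{1,\delta/\tau\}^\vartheta(\tau/t)^\alpha\,Y.
\end{multline}
For $t''\in[t-\tau,t]$, apply \eqref{eq:bregman} with $z=g(t'')$, from above for $z'=g(t)$ and from below for $z'=g(t')$. Subtracting and using the triangle inequality gives
\begin{multline*}
\abs{g(t)}^p-\abs{g(t')}^p+c\abs{V(g(t))-V(g(t'))}^2\\
\leq\ell'(g(t''))\,(u(t)-u(t'))+C\abs{V(g(t))-V(g(t''))}^2.
\end{multline*}
Integrate against $w_\delta\diff\mu$, average over $t''$, and use \eqref{eq:weak}. This bounds the left-hand side of \eqref{eq:EVI} by $C\tau^{-1}\int_{t-\tau}^tD_\delta(t,t'')\diff t''$.

If $\tau\leq t/2$, every lag $t-t''$ is admissible at $t$, and the claim follows from \eqref{eq:XYZ} because $\vartheta<\alpha$. If $\tau=t$, we use instead
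\[
D_\delta(t,t'')\leq2D_\delta(t,0)+2D_\delta(t'',0)\leq4\max\{1,\delta/t''\}^\vartheta Y,
\]
and integrate using $\vartheta<1$. This proves \eqref{eq:EVI}.

We also note that \eqref{eq:W3} with $\kappa=1$ implies
\begin{equation}\label{eq:crude}
\abs{\langle v',w_\delta v\rangle_\HH}\leq C\big(Q_\delta(v')+Q_\delta(v)+P_\delta(v)\big).
\end{equation}

\medskip\noindent\emph{Step 3: the bound for $Y$.}
Let $\delta$ be admissible at $t$, and put $\tau=\delta/n$ with an integer $n\geq2$.

If $\delta\leq t/2$, then $\tau$ is admissible both at $t$ and at $t'=t-\delta$. We add \eqref{eq:EVI} for $(t,t')$ and for $(t',t)$, so that the terms $e_\delta$ cancel. If $\delta=t$, we use \eqref{eq:EVI} with $t'=0$, together with \eqref{eq:G}. In both cases \eqref{eq:crude} and \eqref{eq:XYZ} give
\[
D_\delta(t,t-\delta)\leq\big(Cn^{\vartheta-\alpha}Y+C_n(X+Z)+CG\big)(\delta/t)^\alpha.
\]
Take the supremum and choose $n$ so that $Cn^{\vartheta-\alpha}\leq1/2$. Then
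\begin{equation}\label{eq:Y}
Y\leq C(X+Z+G).
\end{equation}

\medskip\noindent\emph{Step 4: the bound for $X$, long lags.}
Take integers $J,n\geq2$ and a number $\kappa>0$, to be chosen at the end; this $n$ is unrelated to the one in Step~3. Let $\mathcal R$ denote any quantity of the form
\[
\mathcal R=C_Jn^{\vartheta-\alpha}Y+C_{J,n}\,\kappa X+C_{J,n,\kappa}Z.
\]

First let $\delta=t$. Put $\tau=t/n$ and $u_i=u(i\tau)$. For $1\leq i\leq n$, the lag $\tau$ is admissible at $i\tau$. Apply \eqref{eq:EVI} at time $i\tau$ with $t'=0$, and then use \eqref{eq:G} and \eqref{eq:W3}:
\begin{align*}
\tfrac12Q_t(u_i)-\tfrac12Q_t(u_{i-1})
&\leq Q_t(u_i-u_{i-1},u_i)\\
&\leq\tau\big(CG+Cn^\vartheta i^{-\alpha}Y+C_n\kappa X+C_{n,\kappa}Z\big).
\end{align*}
Since $\sum_{i\leq n}i^{-\alpha}\leq Cn^{1-\alpha}$, summation gives $Q_t(u(t))\leq t(CG+\mathcal R)$.

Next let $t/(4J)<\delta\leq t/2$ and $t'=t-\delta$. Then $\delta\leq t'\leq t$, so
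\[
Q_\delta(\Delta_\delta u(t))\leq2Q_t(u(t))+2Q_{t'}(u(t')).
\]
Hence, for every admissible $\delta>t/(4J)$,
\begin{equation}\label{eq:long}
Q_\delta(\Delta_\delta u(t))\leq\delta(\delta/t)^\alpha\,(C_JG+\mathcal R).
\end{equation}

\medskip\noindent\emph{Step 5: the bound for $X$, short lags.}
Let $\delta\leq t/(4J)$. Put $\phi=(\delta/t)^\alpha$ and $\tau=\delta/n$, and consider the grid
\[
t_i=t-(J+1)\delta+i\tau,\qquad0\leq i\leq(J+1)n.
\]
It lies in $[t/2,t]$, so the lag between any two grid points is admissible at the later one. Write $u_i=u(t_i)$, $e_i=e_\delta(t_i)$ and $Q=Q_\delta$. By \eqref{eq:XYZ}, for all $i,j$,
\begin{equation}\label{eq:grid}
Q(u_i-u_j)\leq CJ^{1+\alpha}\delta\phi X,\qquad
P_\delta(u_i-u_j)\leq C_{J,n}\,\delta\phi Z.
\end{equation}

We use \eqref{eq:EVI} with two different lags. The lag $J\delta\leq t/4$ is admissible at every $t_i$. With this lag, \eqref{eq:EVI}, \eqref{eq:crude}, \eqref{eq:XYZ} and \eqref{eq:grid} give
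\begin{equation}\label{eq:osc}
\max_{i,j}\,(e_i-e_j)\leq\phi\big(CJ^\alpha(X+Y)+C_{J,n}Z\big),
\end{equation}
where $C$ does not depend on $J$ or $n$. With the lag $\tau$, \eqref{eq:EVI}, \eqref{eq:W3} and \eqref{eq:grid} give
\begin{equation}\label{eq:discrete}
\tau(e_i-e_j)+Q(u_i-u_{i-1},\,u_i-u_j)\leq\tau\phi\mathcal R
\qquad\text{for all $i\geq1$ and all $j$.}
\end{equation}

Put $U_j=u_{j+n}-u_j$ for $0\leq j\leq Jn$, so that $U_{Jn}=\Delta_\delta u(t)$. For $j\geq1$, adding \eqref{eq:discrete} for the pairs $(j+n,j)$ and $(j,j+n)$ gives
\[
\tfrac12Q(U_j)-\tfrac12Q(U_{j-1})\leq Q(U_j-U_{j-1},U_j)\leq2\tau\phi\mathcal R.
\]
Thus $Q(U_j)$ is almost nonincreasing:
\begin{equation}\label{eq:contraction}
Q(U_{Jn})\leq Q(U_j)+4J\delta\phi\mathcal R,\qquad0\leq j\leq Jn.
\end{equation}

On the other hand,
\[
Q(u_i-u_{i-1},u_i-u_j)\geq\tfrac12Q(u_i-u_j)-\tfrac12Q(u_{i-1}-u_j).
\]
Summing \eqref{eq:discrete} over $i=j+1,\dots,j+n$ therefore gives
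\[
Q(U_j)\leq2\tau\sum_{k=1}^n(e_j-e_{j+k})+2\delta\phi\mathcal R.
\]
We average this over $0\leq j<Jn$. For each $k\leq n$ the sum over $j$ telescopes:
\[
\sum_{j=0}^{Jn-1}(e_j-e_{j+k})=\sum_{j=0}^{k-1}(e_j-e_{Jn+j})\leq n\max_{i,j}\,(e_i-e_j).
\]
So the average of $Q(U_j)$ is at most $(2\delta/J)\max_{i,j}(e_i-e_j)+2\delta\phi\mathcal R$. Together with \eqref{eq:osc} and \eqref{eq:contraction}, this yields
\begin{equation}\label{eq:short}
Q_\delta(\Delta_\delta u(t))\leq\delta(\delta/t)^\alpha\big(CJ^{\alpha-1}(X+Y)+\mathcal R\big).
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
By \eqref{eq:long} and \eqref{eq:short},
\[
X\leq CJ^{\alpha-1}(X+Y)+C_Jn^{\vartheta-\alpha}Y+C_{J,n}\,\kappa X+C_{J,n,\kappa}(Z+G).
\]
Insert \eqref{eq:Y}. Since $\vartheta<\alpha<1$, we can choose first $J$ large, then $n$ large, and then $\kappa$ small, so that the total coefficient of $X$ on the right is at most $1/2$. Then \eqref{eq:Y}, \eqref{eq:Z} and \eqref{eq:G} give
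\[
X+Y\leq C(Z+G)\leq C\big(E^{1-2/p}Y^{2/p}+E^{1/2}X^{1/2}+E^{1-1/p}Y^{1/p}\big).
\]
As $p>2$, Young's inequality gives $X+Y\leq CE$. Finally, \eqref{eq:Lq} with $\tau=t=1$ proves \eqref{eq:goal}.

For $p\leq3$ we may take $q=2$. The flow is autonomous, so it can be restarted at any time $t'$, which gives the last assertion of the theorem.
\end{proof}

\subsection{Overshoot: $p>3$ (Theorem \ref{thm:lower})}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
We begin with finite width. Choose a Lebesgue point $x_0\in\Omega$ of $\rho$ with $\rho(x_0)>0$. Let $g_0$ be a dilate of a fixed smooth bump with values in $[0,1]$, equal to $1$ on the ball of radius $r$ about $x_0$ and supported in the ball of radius $2r$. Choose $r$ so that $L(0)=\eps$, and take the target $f=h(\cdot,\theta_0)-g_0$. For small $\eps$ we have $r^d\asymp\eps$ and $\mu\{g_0=1\}\geq c\eps$.

Put $a=c_0\eps^{1/(p-1)}$, with $c_0>0$ small and fixed. Let $T\in(0,\infty]$ be the first time at which $\norm{u}_\infty=a$. Before time $T$ we have $g\geq-a$ everywhere, and $g\geq1/2$ on $\{g_0=1\}$. The component of the gradient along the output bias therefore gives
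\[
\abs{\dot\theta}\geq\int\ell'(g)\chi\diff\mu\geq c\eps-Ca^{p-1}\geq c\eps/2.
\]
For $t<T$, the energy identity and the convexity of $\ell$ now yield
\[
\frac{c\eps}{2}\int_0^t\abs{\dot\theta}\leq\int_0^t\abs{\dot\theta}^2
=\tilde L_\rho(0)-\tilde L_\rho(t)
\leq p\int g_0^{p-1}\abs{u(t)}\diff\mu\leq C\eps a.
\]
So the path up to time $T$ has length at most $Ca$, and $T\leq Ca/\eps$ is finite.

Since the activations are $C^2$, the function $u(T)$ has Lipschitz constant at most $C\abs{\theta(T)-\theta_0}\leq Ca$. Also $\norm{u(T)}_\infty=a$. Hence $\abs{u(T)}\geq a/2$ on a ball whose radius does not depend on $\eps$, and
\[
L(T)^{1/2}\geq\norm{u(T)}_2-\norm{g_0}_2\geq ca-\eps^{1/2}.
\]
For $p>3$ we have $\eps^{1/2}=o(a)$, which proves the claim.

At infinite width, use the same construction on $\Sp$. Taking $v=1$ in \eqref{eq:weak} gives $\norm{\dot u}_\HH\geq c\int\ell'(g)\diff\mu\geq c\eps$ before time $T$. The energy identity holds with $\norm{\dot u}_\HH$ in place of $\abs{\dot\theta}$, so $T<\infty$ and $\norm{u(T)}_\HH\leq Ca$. The embedding $\HH\subset C^{1/2}$ replaces the Lipschitz bound, and we conclude as before.
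\end{proof}

\subsection{F-Principle for the $L^p$ Loss (Theorem \ref{thm:FP})}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:FP}}]
Let $p\leq3$. Split $g_0=g_0^-+g_0^+$ at degree $\eta$, and let $\bar g$ be the error of the solution with initial error $g_0^+$. Then $g-\bar g\in\HH$, and \eqref{eq:weak} and \eqref{eq:bregman} give
\[
\frac12\frac{\D}{\D t}\norm{g-\bar g}_\HH^2
=-\int\big(\ell'(g)-\ell'(\bar g)\big)(g-\bar g)\diff\mu
\leq-c\norm{g-\bar g}_p^p.
\]
Moreover, $\norm{g_0^-}_\HH^2\leq C\eta^{d+1}L^-_\eta(0)$. So there is a time $t'\in[0,t]$ with
\[
\norm{g(t')-\bar g(t')}_p^p\leq C\eta^{d+1}L^-_\eta(0)/t.
\]
Apply Theorem~\ref{thm:infinite} to $g$ on $[t',t]$ and to $\bar g$ on $[0,t']$:
\[
\norm{g(t)}_2\leq C\norm{g(t')}_2\leq C\norm{g_0^+}_2+C\norm{g(t')-\bar g(t')}_p.
\]
Squaring gives \eqref{eq:FP}.

Now let $p>3$, and take $g_0$, $a$ and $T$ from the proof of Theorem~\ref{thm:lower}, so that $\eps\asymp a^{p-1}$. By \eqref{eq:speed}, $T\geq ca/\eps$. Also $L^+_1(0)\leq\eps$ and $L^-_1(0)\leq C\norm{g_0}_1^2\leq C\eps^2$. For $\eta=1$ and $t=T$, the right-hand side of \eqref{eq:FP} is therefore
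\[
O\big(\eps+(\eps^3/a)^{2/p}\big)=O\big(a^{p-1}+a^{6-8/p}\big)=o(a^2).
\]
The left-hand side is at least $ca^2$. So \eqref{eq:FP} fails for small $\eps$, whatever the constant.
\end{proof}

\end{document}
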